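\documentclass[twocolumn,letterpaper,10pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Nset}{\mathcal{N}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\etal}{{\em et~al.~}}

\begin{document}
\title{\Large\bfseries A Near-Optimal Approximation Algorithm for\\
Distribution Network Reconfiguration with Curtailable Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf\large Abstract}}
\medskip

{\it A distribution network is operated as a tree, which the operator selects by setting switches. Khodabakhsh et al.\ obtained a guarantee for this choice by maximizing a large constant minus the resistive loss. We replace the constant by the power actually served, and let loads, all of equal value per unit, be curtailed continuously. For any network with $n$ buses, one substation and nonnegative demands, we give a deterministic polynomial time $O(\log^2 n)$-approximation that respects all line ratings. It builds the tree by branch exchanges guided by a minimum cost flow. We also prove that the exponent 2 is optimal. If some lines may be one-way, it is NP-hard to approximate within $c\log^2 n$ for some constant $c>0$. If all lines are two-way, the lower bound is $c(\log n/\log\log n)^2$, assuming $P\neq NP$ when lines have ratings and the Exponential Time Hypothesis when they do not. These bounds extend to the exact AC power flow equations with voltage limits, provided that reactances and reactive demands are nonnegative and at most a constant multiple of resistances and active demands. In that setting they also cover maximum load restoration.}

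\section{Introduction}
The lines of a distribution network form a meshed graph, but only a tree is energized at any time. \emph{Distribution Network Reconfiguration} (DNR) is the task of choosing that tree. The choice determines how much power is lost as heat and how far voltages sag, and therefore how much load the network can carry. Heuristics such as \emph{branch exchange}, which closes one switch and opens another, have been in use since the 1980s \cite{civanlar,baran}.

Khodabakhsh \etal\cite{source} asked what can be guaranteed. They proved that minimizing the loss $f(T)$ over spanning trees $T$ is strongly NP-hard, and that $f$ extends to a supermodular set function. They then passed to the problem of maximizing $M-f(T)$, where $M$ is the value of the extension on the set of all lines. The resulting guarantee depends on $M$, and it can be arbitrarily weak as a statement about the loss \cite{gupta}. To our knowledge, the best published ratio for the loss itself on general networks is linear in the number of buses.

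We keep the idea of maximizing, but we subtract the loss from a physical quantity, the load that is served. This is the natural objective when loads are flexible, a trend that motivates \cite{source}, and when a stressed network cannot supply everyone. Because the loss is quadratic, the optimum is at least half of the load that the optimal solution serves. Multiplicative guarantees are therefore meaningful, and we determine almost exactly which ones are possible.

\medskip
\noindent{\bf Our results:} We consider $n$ buses, one substation, and nonnegative divisible loads of equal value per unit.
\begin{enumerate}[leftmargin=*]
\item We prove that it is NP-hard to approximate served load minus loss within $c\log^2 n$ if lines may be one-way. For two-way lines we prove the bound $c(\log n/\log\log n)^2$. It assumes $P\ne NP$ with line ratings, and the Exponential Time Hypothesis (ETH) without them (Theorem~\ref{thm:hard}).
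\item We give a deterministic $O(\log^2 n)$-approximation for arbitrary topologies, resistances and ratings, with or without one-way lines (Theorem~\ref{thm:alg}). The tree is built by branch exchanges, which are selected by a flow relaxation rather than by their immediate gain.
\item We transfer both results to the nonlinear AC equations with voltage limits, when reactive demands and reactances are nonnegative and at most a constant multiple of active demands and resistances (Theorem~\ref{thm:ac}). Restoring as much load as the voltage limits allow is a special case.
\end{enumerate}

The two logarithms have different causes. Currents come in $\Theta(\log n)$ relevant magnitudes, and routes of different magnitudes obstruct one another because the paths of a tree cannot cross. This limits the load that can be connected. A small current can escape by joining a larger one, but it then inherits the voltage drop of the larger route, and this can happen once per magnitude. Our lower bound shows that both effects can be forced in the same network.

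Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} states the problem. The lower bounds are in Section~\ref{sec:hard}. Section~\ref{sec:layer} develops the relaxation, which Section~\ref{sec:alg} rounds to a tree. Section~\ref{sec:ac} treats the AC model, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}
Branch exchange goes back to Civanlar \etal\cite{civanlar} and Baran and Wu \cite{baran}. The approximation theory that followed \cite{source} concerns loss minimization with every demand served. Gupta \etal\cite{gupta} obtained the ratio $O(n)$ in general and better ratios on grids, which Ito \etal\cite{ito} studied further. For one source, Wallisch \etal\cite{wallisch} gave an $O(\sqrt n)$-approximation for uniform resistances and proved APX-hardness for general ones. They also proved stronger lower bounds with several sources, including $\Omega(\log^2 n)$ with two. That bound concerns a different objective from ours.

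Reconfiguration for load restoration is commonly handled by mixed-integer programming; see \cite{fobes,cho} for recent examples. Khonji \etal\cite{khonji} gave approximation algorithms for selecting loads in a tree that is already fixed. We know of no published polylogarithmic guarantee for choosing the tree and the loads together under losses or voltage limits.

A flow supported on a tree is called \emph{confluent}. With uniform capacities and no losses, Chen \etal\cite{chen} gave a 3-approximation for the routed demand. Shepherd, Vetta and Wilfong \cite{svw} obtained the ratio $O(\log^6 n)$ for general capacities when no demand exceeds any capacity. Golin, Khodabande and Qin \cite{golin} added edge lengths that do not depend on the flow, and obtained bicriteria guarantees with factors such as $O(\log^8 n)$. These two papers are the closest to our algorithm, and we take from them the idea of using one copy of the network for each magnitude of flow. Rounding a flow through successive powers of two is a standard device for unsplittable flows \cite{ks,skutella}. The new algorithmic ingredient is the exchange rule of Section~\ref{sec:alg}, which resolves all conflicts between the copies at the cost of one logarithm in the connected load.

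Shepherd and Vetta \cite{sv} proved $\log^{1-\epsilon}n$ hardness for capacitated confluent flow. Following Guruswami \etal\cite{guruswami}, they placed an instance of the two disjoint paths problem at each crossing of a grid of rows and columns. We use crossing gadgets in the same way. The pattern of crossings, the resistances, and the recursion that squares the gap are new.

\section{Problem Formulation}\label{sec:model}
The network is a graph $\mathcal G(\Nset,\Eset)$ with $n$ buses, and bus $0$ is the substation. Each other bus $i$ has a demand $p_i\ge0$. Each line $e$ has a resistance $R_e\ge0$ and a rating $C_e\in(0,\infty]$. All finite data are rational. A line is \emph{two-way} unless it is declared \emph{one-way}, in which case it may carry power in a prescribed direction only, as with reverse power protection.

A \emph{configuration} is a tree $T$ in $\mathcal G$ that contains bus $0$ and whose one-way lines point away from it. Buses outside $T$ receive nothing. A configuration can be extended to span all buses reachable from the substation without changing any flow, so insisting on spanning trees would make no difference.

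\begin{assumption}\label{as:flex}
Each bus $i$ of $T$ can be served any amount $x_i\in[0,p_i]$, and a unit of served load has the same value at every bus.
\end{assumption}

\begin{assumption}[cf.\ \cite{source}]\label{as:flat}
Voltage magnitudes equal $1$ p.u., and losses do not contribute to line flows. Reactive power is ignored.
\end{assumption}

Assumption~\ref{as:flat} is removed in Section~\ref{sec:ac}. Let $c_e$ be the set of buses fed through the line $e\in T$. We write $F_e=\sum_{i\in c_e}x_i$ for the flow on $e$ and $\abs x=\sum_i x_i$ for the served load. The problem is
\begin{equation}\tag{P1}\label{p1}
\begin{aligned}
\max_{T,\,x}\quad &\abs x-\sum_{e\in T}R_eF_e^2\\
\text{s.t.}\quad &0\le x_i\le p_i,\qquad F_e\le C_e .
\end{aligned}
\end{equation}
The price of losses relative to served load is absorbed into the resistances. We denote the optimum by $W^*$. A $\gamma$-approximation returns a feasible solution of value at least $W^*/\gamma$.

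The \emph{drop} $\phi_i$ at bus $i$ is the sum of $R_eF_e$ along the path from $0$ to $i$. Exchanging the order of summation gives
\begin{equation}\label{eq:drop}
\sum_{e\in T}R_eF_e^2=\sum_i x_i\phi_i .
\end{equation}

\section{Hardness Result}\label{sec:hard}
In this section paths are traced from the loads toward the substation, so they traverse one-way lines against the direction of power. We reduce from the following problem.

\begin{definition}[{\bf Gadget}]
A gadget is a network whose lines are classified as thick or thin. It has four distinct terminals $\alpha,\beta,\alpha',\beta'$, and $\alpha',\beta'$ meet thin lines only. The gadget is solvable if it has a path of thick lines from $\alpha$ to $\beta$ and a vertex-disjoint path from $\alpha'$ to $\beta'$.
\end{definition}

Solvability is NP-hard for one-way gadgets with only two thin lines. Indeed, the problem of two vertex-disjoint paths in a digraph is NP-complete \cite{fhw}. We make all of its arcs thick and attach $\alpha'$ and $\beta'$ to the second terminal pair by thin arcs.

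Solvability is also NP-hard for two-way gadgets \cite{guruswami}. We recall a reduction from \textsc{3-Sat} of linear size. Take vertices $\alpha=k_0,\dots,k_r=\beta$, where $r$ is the number of clauses. Each literal occurrence in clause $l$ is a vertex joined to $k_{l-1}$ and $k_l$ by thick lines. Take also $\alpha'=z_0,\dots,z_\nu=\beta'$, where $\nu$ is the number of variables. Join $z_{l-1}$ to $z_l$ by two thin paths, one through the positive and one through the negative occurrences of variable $l$.

A thick $\alpha$--$\beta$ path contains every $k_l$ and a literal of every clause. An $\alpha'$--$\beta'$ path disjoint from it has no thick line, so it contains one thin path of each variable. Setting the literals on these thin paths to false satisfies the formula. Conversely, a satisfying assignment yields two such paths.

We use ETH \cite{ip} in the form that \textsc{3-Sat} cannot be solved in time $2^{o(\nu)}$.

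\begin{theorem}[{\bf Hardness result}]\label{thm:hard}
There is a constant $c>0$ such that no polynomial time algorithm approximates \eqref{p1} within the following factors, even when all demands are $0$ or $1$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $c\log^2n$, with one-way lines allowed and no ratings, unless $P=NP$;
\item $c(\log n/\log\log n)^2$, with two-way lines and ratings, unless $P=NP$;
\item $c(\log n/\log\log n)^2$, with two-way lines and no ratings, unless ETH fails.
\end{enumerate}
In the setting of (c), no constant factor is possible unless $P=NP$.
\end{theorem}

\begin{proof}
Fix a gadget of size $m$ with $\Gamma$ thin lines, and a parameter $L=2^s$ with $s\ge1$. In case (a) the gadget is one-way, $\Gamma=2$, and we set $K=4$. In the other cases it is two-way, and we set $K=L^2$ in (b) and $K=4\Gamma$ in (c). For $1\le i\le s$ let
\[
L_i=L/2^i,\qquad \delta_i=2^{-i-3}.
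\]

\emph{Construction.} We build networks $M_{s+1},\dots,M_1$. Each $M_i$ has a distinguished bus, its \emph{port}, and a total demand $D_i$. The network $M_{s+1}$ is one bus of unit demand joined to the port by a line of resistance zero. The final instance is $M_1$, with the substation at its port.

To build $M_i$, put $D=D_{i+1}$ and take a complete $K$-ary \emph{index tree} of height $L_i$. Write $t(a)$ for the height of a node $a$, with the leaves at height $0$. Mark a quarter of the children of every internal node. A pair $(a,b)$ of internal nodes is a \emph{crossing} if $b$ lies in the subtree rooted at a marked child of $a$. Its \emph{offset} is $t(a)-t(b)$. Every crossing receives its own copy of the gadget. Every internal node $a$ receives four things.
\begin{itemize}[leftmargin=*]
\item A \emph{hub}, obtained by identifying the ports of $K^{t(a)}$ new copies of $M_{i+1}$.
\item A \emph{column}. This is the chain of gadgets $(a,b)$ in order of nondecreasing $t(b)$, with each $\beta$ identified with the next $\alpha$. The first $\alpha$ is the hub, and the last $\beta$ is called the \emph{foot}. If there are no such gadgets, the foot is the hub.
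\item A \emph{row}. This is the chain of gadgets $(a',a)$ in order of increasing $t(a')$, with each $\beta'$ identified with the next $\alpha'$. The last $\beta'$ is the port of $M_i$.
\item An \emph{outlet}. This is a thin line from the foot to the first $\alpha'$ of the row, or to the port if the row is empty. Its offset is $0$.
\end{itemize}
Thick lines have resistance zero. The outlet of $a$ and each thin line in a gadget $(a,b)$ have resistance
\begin{equation}\label{eq:res}
\frac{\delta_i\,2^{d}}{K^{t(a)}D},
\end{equation}
where $d$ is the corresponding offset. Case (b) has one exception: the thin lines of gadget $(a,b)$ have resistance zero and rating $K^{t(b)}D$. No other line has a finite rating.

The hubs at each height hold total demand $K^{L_i}D$. Hence $D_i=L_iK^{L_i}D_{i+1}$, and $D_1\le(2K)^L$. There are $D_1/D_i$ copies of $M_i$, and each adds at most $L_iK^{L_i}\le D_i$ gadgets and outlets. The instance therefore has size
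\begin{equation}\label{eq:size}
O\big(mL(2K)^L\big).
\end{equation}

\emph{Solvable gadgets.} In every copy of every $M_i$, connect each hub to the port along its column, outlet and row, using the two disjoint paths in each gadget. These paths meet only at the port, so together they form a configuration. Serve all demands. The path of node $b$ then carries $K^{t(b)}D$, which respects the ratings. The ratio of its loss to its flow is $\delta_i$ in case (b). In the other cases $K\ge\max\{4,2\Gamma\}$, and the ratio is at most
\[
\delta_i\Big(1+\Gamma\sum_{d\ge1}(2/K)^d\Big)\le3\delta_i .
\]
The total loss is at most $3D_1\sum_i\delta_i\le\frac38D_1$. Thus $W^*\ge D_1/2$.

\emph{Unsolvable gadgets.} Let $W_i$ be the optimum of $M_i$ when its port is the substation. Lemma~\ref{lem:sound} below shows that, for every $\rho>0$,
\begin{equation}\label{eq:rec}
\frac{W_{i+1}}{D_{i+1}}\le\rho
\ \Longrightarrow\
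\frac{W_i}{D_i}\le\frac4{L_i}\sqrt{\frac\rho{\delta_i}}+\frac1{L^2}.
\end{equation}
Define $A_{s+1}=L^2$ and $A_i=2^{6i}\sqrt{A_{i+1}}$. All these numbers are at least $1$, so
\[
2^{(3i+7)/2}\sqrt{A_{i+1}}+1\le A_i .
\]
By \eqref{eq:rec} and downward induction, $W_i/D_i\le A_i/L^2$. Moreover,
\[
\log_2A_1=\sum_{i=1}^s\frac{6i}{2^{i-1}}+\frac{2s}{2^s}\le25 .
\]
Hence $W^*\le2^{25}D_1/L^2$.

\emph{Choice of $L$.} Any ratio below $L^2/2^{26}$ decides solvability. In case (a) take $L=\Theta(\log m)$, and in case (b) take $L=\Theta(\log m/\log\log m)$. By \eqref{eq:size} the instance has size $m^{O(1)}$, and both claims follow.

In case (c) we have $K=O(m)$. Every constant $L$ gives a polynomial reduction, which proves the last statement. Finally take $L=\Theta(m^{1/4})$. The size is $2^{O(L\log L)}$, so $\log n/\log\log n=O(L)$. We may assume $m=O(\nu^3)$, so an algorithm as in (c) would solve \textsc{3-Sat} in time $2^{o(\nu)}$.
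\end{proof}

It remains to analyze one step of the recursion. The difficulty is that a lightly loaded hub can leave its column early and borrow a row. The unmarked children ensure that, wherever it leaves, it has already collected the load of a large part of its subtree.

\begin{lemma}\label{lem:sound}
If the gadget is not solvable, then \eqref{eq:rec} holds.
\end{lemma}

\begin{proof}
Take a feasible solution $(T,x)$ of $M_i$. For an internal node $a$, let $y_a$ be the load served in the copies of $M_{i+1}$ at its hub. Let $w_a$ be $y_a$ minus the loss inside these copies. Each copy meets the rest of the network only at the hub, so
\begin{equation}\label{eq:wa}
w_a\le\min\{y_a,\ \rho K^{t(a)}D\}.
\end{equation}

Suppose $y_a>0$. Follow $T$ from the hub of $a$ to the port. Let $e(a)$ be the first thin line on this path, and let $Q_a$ be the part before it. The path $Q_a$ stays in the column of $a$. So $e(a)$ is the outlet of $a$ or lies in a gadget of that column, and the lines $e(a)$ are distinct for distinct $a$. Let $d=d(a)$ be the offset of $e(a)$, so that $d<t(a)$. By the order of the column, $Q_a$ contains a thick $\alpha$--$\beta$ path in every gadget $(a,b)$ of offset greater than $d$.

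Let $B(a)$ consist of the nodes reached from $a$ by one step to a marked child, followed by $d$ steps to unmarked children. The \emph{shadow} of $a$ is the union of the subtrees rooted at the nodes of $B(a)$. The number of leaves in the shadow is
\begin{equation}\label{eq:leaves}
N_a=\tfrac14\left(\tfrac34\right)^dK^{t(a)}.
\end{equation}
Setting $y_b=0$ for leaves $b$, we claim that
\begin{equation}\label{eq:absorb}
F_{e(a)}\ge y_a+\sum_{b\text{ in the shadow of }a}y_b .
\end{equation}

To prove this, fix $b_0\in B(a)$. Let $G_0$ be the subnetwork formed by the hubs (with their copies of $M_{i+1}$), columns and outlets of the internal nodes $b$ in the subtree of $b_0$. For each such $b$, the pair $(a,b)$ is a crossing of offset greater than $d$. No node strictly between $b_0$ and $a$ forms a crossing with $b$. So $G_0$ meets the rest of $M_i$ only at the terminals $\alpha'$ of these gadgets $(a,b)$.

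Consider the path of $T$ from a hub in $G_0$ to the port. After its last vertex in $G_0$, it runs inside one such gadget until it reaches $\alpha$, $\beta$ or $\beta'$. The first two lie on $Q_a$. If it reaches $\beta'$, then it has met $Q_a$ because the gadget is not solvable. Two paths of $T$ toward the port coincide once they meet. The path therefore uses $e(a)$, which proves \eqref{eq:absorb}.

In case (b), set aside the nodes with $y_a>0$ and $d(a)\ge1$. The rating of $e(a)$ gives $y_a\le K^{t(a)-1}D$ for each of them. Their total contribution is at most $D_i/K=D_i/L^2$. In all three cases, $e(a)$ has the resistance \eqref{eq:res} for every remaining node with $y_a>0$.

Call such a node \emph{cheap} if the loss on $e(a)$ is less than $\rho K^{t(a)}D$. If it is not cheap, then by \eqref{eq:wa} that loss cancels $w_a$. It therefore suffices to bound the sum of $y_a$ over the cheap nodes. Put $\theta=\sqrt{\rho/\delta_i}$. For a cheap node, \eqref{eq:res}, \eqref{eq:leaves} and $2^{-1/2}<3/4$ give
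\begin{equation}\label{eq:cheap}
F_{e(a)}<\theta\,2^{-d/2}K^{t(a)}D\le4\theta DN_a .
\end{equation}

Call a cheap node \emph{exposed} if it is not in the shadow of any cheap node. Shadows are closed under taking descendants. Hence every cheap node is exposed or lies in the shadow of an exposed node.

The shadows of distinct exposed nodes $a,a'$ share no leaf. Otherwise both nodes lie on the path from the root to a shared leaf, say with $a$ above $a'$. This path leaves $a'$ through a marked child. It leaves every node strictly between $a$ and $B(a)$ through an unmarked child. So $a'$ lies in the shadow of $a$, a contradiction.

Combining these two facts with \eqref{eq:absorb} and \eqref{eq:cheap} yields
\[
\sum_{a\text{ cheap}}y_a\le\sum_{a\text{ exposed}}F_{e(a)}
\le4\theta DK^{L_i}=\frac{4\theta D_i}{L_i},
\]
which proves \eqref{eq:rec}.
\end{proof}

Zero resistances are only a convenience. Replacing them by sufficiently small positive numbers cannot raise the optimum, and it keeps $W^*\ge D_1/2$ for solvable gadgets.

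\section{Layered Structure}\label{sec:layer}
If the flow on a line is known within a factor of two, its loss is within a factor of two of a linear function. In a tree, flows also decrease away from the substation. Our relaxation keeps these two properties but lets a bus be used once for each magnitude of flow.

\subsection{A Flow Relaxation}
We first choose a unit of power. Let $\omega$ be the best value of \eqref{p1} when only one bus is served. To compute it, try each bus and each threshold on the ratings, find a path of least resistance among the lines meeting the threshold, and maximize a quadratic in one variable.

Since $F_e^2\ge\sum_{i\in c_e}x_i^2$, we have $\omega\le W^*\le n\omega$, and we may assume $\omega>0$. Divide demands and ratings by $\omega/2n$, and multiply resistances by $\omega/2n$. This scales the objective by a constant, and afterwards
\begin{equation}\label{eq:scale}
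2n\le W^*\le2n^2 .
\end{equation}

Let $h=\lceil\log_2(4n^2)\rceil$. The \emph{layered network} $H$ has a source $0$ and a node $(v,j)$ for each bus $v\ne0$ and each \emph{layer} $j\in\{0,\dots,h\}$. At most $2^j$ units may enter $(v,j)$. Suppose that line $e$ may carry power from $u$ to $v\ne0$, and that $2^j\le2C_e$. Then $H$ has an arc to $(v,j)$ from $(u,j')$ for every $j'\ge j$, or from $0$ if $u=0$. This arc costs $R_e2^j/4$ per unit. Up to $\lfloor p_v\rfloor$ units in total may be delivered at the copies of $v$, and each delivered unit earns $1$.

Maximizing earnings minus cost is a minimum cost flow problem with integer capacities. We compute an integral optimum and cancel its cycles. Let $N$ be the number of delivered units, and let $H^+$ be the acyclic graph of arcs with positive flow. The node capacities give $N=O(n^3)$.

\begin{lemma}\label{lem:relax}
We have $N\ge W^*/4$. Along every directed path of $H^+$, the sum of $R_e2^j$ is at most $4$, where $e$ is the line of an arc and $j$ is the layer of its head.
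\end{lemma}

\begin{proof}
Let $(T^*,x^*)$ be optimal, with loss $\Lambda$. The function $z\mapsto z\abs{x^*}-z^2\Lambda$ on $[0,1]$ is largest at $z=1$, so $\Lambda\le\abs{x^*}/2$. Hence $W^*\le\abs{x^*}\le2W^*\le4n^2$.

Round each $x_i^*$ down to an integer $x_i$. By \eqref{eq:scale},
\[
\abs x\ge\abs{x^*}-n\ge\abs{x^*}/2\ge\Lambda .
\]
If the line $e$ of $T^*$ entering $v$ now carries $F_e\ge1$, place $v$ in layer $j=\lceil\log_2F_e\rceil$. Then $F_e\le2^j<2F_e$, and layers do not increase away from the substation. This gives a feasible flow in $H$ of cost at most $\Lambda/2$. Its profit is at least $\abs x/2\ge W^*/4$, and $N$ is at least the optimal profit.

A path of $H^+$ extends backward to $0$ and forward to a node with a positive delivery. If it cost more than $1$, removing one unit of flow along the extension would increase the profit.
\end{proof}

\subsection{From the Flow to an Event Tree}
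Next we give the flow the shape of a tree, which may still visit a bus many times. Regard each delivered unit as a \emph{bundle} of size $1$, created at the node where it is delivered. Bundles travel backward toward $0$ in stages $k=0,\dots,h$. Stage $k$ begins with the following property, which holds for $k=0$ by construction.
\begin{itemize}[leftmargin=2em]
\item[($*$)] Every bundle that has not reached $0$ has size $2^k$. Some fractional flow in $H^+$ sends one unit from $0$ to each such bundle, with at most $2^{j-k}$ units entering any node $(v,j)$.
\end{itemize}
By ($*$), these bundles lie in layers $j\ge k$. Layers do not increase along arcs, so the flow uses only such layers, where the bounds $2^{j-k}$ are integers. By flow integrality we can compute a single \emph{route} from $0$ to each bundle, subject to the same bounds.

Now scan the nodes other than $0$ in reverse topological order. At each node, \emph{merge} the bundles of size $2^k$ that are present in pairs. The resulting bundles of size $2^{k+1}$ wait there until the next stage. If one bundle of size $2^k$ is left over, \emph{move} it one arc backward along its route.

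After the scan, every bundle of size $2^k$ has merged or reached $0$. For each merged pair, send half a unit along each of the two remaining routes. This establishes ($*$) for stage $k+1$. In stage $h$ at most one route enters any node, so nothing merges and every bundle reaches $0$.

An \emph{event} is a creation, a merge or a move. It occurs at a node $(v,j)$, which for a move is the node being left. We call $v$ its \emph{location}. Its \emph{type} is $(j,k)$, where $2^k$ is the size of the resulting bundle; thus $0\le k\le j\le h$. Its \emph{parent} is the next event involving that bundle. If the bundle has reached $0$, the parent is a common root, which occurs at $0$. This defines the \emph{event tree}. It has polynomial size, and its $N$ leaves are the creations.

Every event is assigned a \emph{site}. The site of a move is its location, and the site of the root is $0$. Each creation and each merge has a new \emph{private} site, which may be pictured as an extra terminal inside the bus where it occurs.

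Order the types lexicographically, and give the type $(j,k)$ the \emph{width}
\[
g_{(j,k)}=2^k\left(\tfrac32\right)^{j-k}=2^j\left(\tfrac34\right)^{j-k}.
\]

\begin{lemma}\label{lem:events}
The events other than the root have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item No two of them have the same site and the same type.
\item An event has at most two children, and their types and widths are at most its own. At most one child has the same type as the event.
\item An event of type $(j,k)$ has $2^k$ leaves in its subtree.
\item The parent of a move from $(v,j)$ occurs at the tail of an arc of $H^+$ entering $(v,j)$. The parent of any other event occurs at the same node as that event.
\end{enumerate}
\end{lemma}

\begin{proof}
A bundle of size $2^k$ moves only in stage $k$, and at most one bundle leaves each node in that stage. This proves (i). A move of type $(j,k)$ has one child, of type $(j',k)$ with $j'\le j$. A merge of type $(j,k)$ has two children, each with a type $(j',k-1)$ where $j'\le j$. The width increases in both coordinates, so (ii) follows. Parts (iii) and (iv) restate the construction.
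\end{proof}

\section{Algorithm and Performance Guarantee}\label{sec:alg}
The algorithm grows a tree $S$ on the sites, rooted at $0$. Events at the same site compete to choose its parent in $S$, and an event of higher type may overrule one of lower type. Overruling replaces the line that feeds a bus, so it is a branch exchange.

For each type $\tau$, define a \emph{capacity} and a \emph{reserve} by
\[
U_\tau=3\sum_{\tau'\le\tau}g_{\tau'},\qquad \sigma_\tau=U_\tau-g_\tau .
\]
Let $\bot$ be smaller than all types, with $U_\bot=0$. If $o$ is a type or $\bot$, and $\theta>o$ is a type, then
\begin{equation}\label{eq:gap}
\sigma_\theta-U_o\ge2\sum_{o<\tau\le\theta}g_\tau .
\end{equation}
In particular, reserves increase with the type. The widths in layer $j$ sum to at most $4\cdot2^j$, so
\begin{equation}\label{eq:cap}
U_{(j,k)}\le24\cdot2^j .
\end{equation}

Each site $z\ne0$ of $S$ carries a type $\ell(z)$, its \emph{label}. Sites outside $S$ have label $\bot$, and the label of $0$ exceeds all types. The \emph{load} $\lambda(z)$ is the number of sites of creations in the subtree of $S$ rooted at $z$.

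\begin{definition}
An event is covered if it is the root, or if its type is at most the label of its site. An event is pending if its parent is covered and it is not. A pending event hangs at the site of its parent, which belongs to $S$.

A site $z\ne0$ is $\tau$-tight if $\ell(z)\ge\tau$ and $\lambda(z)>U_{\ell(z)}-\sigma_\tau$. A pending event of type $\tau$ is blocked if the path of $S$ from $0$ to the site where it hangs contains a $\tau$-tight site.
\end{definition}

\begin{algorithm}[h]
\caption{Reconfiguration with Curtailable Loads}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} network $\mathcal G$ with data $p_i$, $R_e$, $C_e$.
\STATE Compute the event tree of Section~\ref{sec:layer}.
\STATE Let $S$ consist of the site $0$.
\WHILE{some pending event is not blocked}
\STATE Choose such an event of smallest type $\theta$. Let $v$ be its site, and let it hang at $u$.
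\STATE Make $u$ the parent of $v$ in $S$, replacing the old parent if there is one.
\STATE $\ell(v)\leftarrow\theta$.
\ENDWHILE
\STATE Let $y_i$ count the creations located at $i$ whose sites are in $S$.
\STATE Obtain $T$ from $S$ by contracting each private site into its location.
\RETURN $T$ and $x=y/(192(h+1))$.
\end{algorithmic}
\end{algorithm}

The analysis follows one quantity for each type. Let $\Phi_\tau(z)$ be $g_\tau$ times the number of pending events of type $\tau$ that hang in the subtree of $S$ rooted at $z$.

\begin{lemma}\label{lem:inv}
Throughout Algorithm~\ref{alg:main}, $S$ is a tree whose labels do not increase away from $0$. Every site $z\ne0$ of $S$ satisfies
\begin{align}
\lambda(z)&\le U_{\ell(z)},\label{eq:I1}\\
\Phi_\tau(z)&\le U_{\ell(z)}-\sigma_\tau\quad\text{for all }\tau\le\ell(z).\label{eq:I2}
\end{align}
At termination, $\Phi_\tau(0)\le\lambda(0)$ for every type $\tau$.
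\end{lemma}

\begin{proof}
We start with a consequence of \eqref{eq:I2}. A $\tau$-tight site $z'$ has $\Phi_\tau(z')<\lambda(z')$. Suppose that every pending event of type $\tau$ hanging in the subtree of $z$ is blocked by a $\tau$-tight site inside that subtree. Summing over the topmost such sites, whose subtrees are disjoint, gives
\begin{equation}\label{eq:charge}
\Phi_\tau(z)\le\lambda(z).
\end{equation}
At termination this applies to $z=0$, which gives the last claim.

We prove the other claims by induction. They are trivial at the start. Consider an iteration with $\theta,u,v$ as in the algorithm, and let $o<\theta$ be the old label of $v$. Primes on $\lambda$ and $\Phi$ denote values after the iteration. Let $P$ be the set of sites other than $0$ on the path from $0$ to $u$.

\emph{The tree and the loads.} By Lemma~\ref{lem:events}(ii), a pending event hangs at a site whose label is at least the type of the event. So all sites of $P$ have labels at least $\theta$, and $v\notin P$. Hence $S$ remains a tree with monotone labels. The chosen event is not blocked, so
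\begin{equation}\label{eq:room}
\lambda(z)\le U_{\ell(z)}-\sigma_\theta\qquad\text{for all }z\in P .
\end{equation}
Also $\lambda'(v)\le\max\{U_o,1\}\le\sigma_\theta$ by \eqref{eq:gap}. Only $v$ and the sites of $P$ can gain load or pending events. Thus \eqref{eq:I1} is preserved, and \eqref{eq:I2} needs to be checked only at these sites.

\emph{The site $v$.} The newly covered events are those at $v$ with types in $(o,\theta]$, and there is at most one of each type. Every newly pending event is a child of one of them and hangs at $v$. We claim that
\begin{equation}\label{eq:new}
\Phi'_\tau(v)\le
\begin{cases}
\sigma_\theta-\sigma_\tau&\text{if }\tau<\theta,\\
g_\theta&\text{if }\tau=\theta,\\
0&\text{if }\tau>\theta.
\end{cases}
\end{equation}
If $\tau\le o$, the old pending events contribute at most $U_o-\sigma_\tau$. The new ones contribute at most $\sigma_\theta-U_o$, by Lemma~\ref{lem:events}(ii) and \eqref{eq:gap}.

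If $\tau>o$, no pending event of type $\tau$ hung in the subtree of $v$ before. For $o<\tau<\theta$, the event of type $\tau$ at $v$, if there is one, contributes at most $g_\tau$. The events with types in $(\tau,\theta]$ contribute at most $\sigma_\theta-U_\tau$. These two bounds add up to $\sigma_\theta-\sigma_\tau$. For $\tau=\theta$, only one child of the chosen event can contribute, and for $\tau>\theta$ nothing can. This proves \eqref{eq:new}, which implies \eqref{eq:I2} at $v$.

\emph{A site $z\in P$.} We have $\Phi'_\tau(z)\le\Phi_\tau(z)+\Phi'_\tau(v)$. For $\tau>\theta$ nothing is added. For $\tau=\theta$ at most $g_\theta$ is added, and $g_\theta$ is removed because the chosen event stops being pending.

Now let $\tau<\theta$. By the choice of $\theta$, all pending events of type $\tau$ were blocked before the iteration. By \eqref{eq:room} and $\sigma_\tau<\sigma_\theta$, no site of $P$ was $\tau$-tight. So those hanging in the subtree of $z$ were blocked inside it, and \eqref{eq:charge} applies. With \eqref{eq:room} and \eqref{eq:new} we obtain
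\[
\Phi'_\tau(z)\le\lambda(z)+\sigma_\theta-\sigma_\tau\le U_{\ell(z)}-\sigma_\tau .
\qedhere
\]
\end{proof}

\begin{theorem}[{\bf Performance guarantee}]\label{thm:alg}
Algorithm~\ref{alg:main} runs in polynomial time. It returns a feasible solution of \eqref{p1} whose value is at least
\[
\frac{W^*}{1536(h+1)(3h+4)}=\Omega\!\left(\frac{W^*}{\log^2n}\right).
\]
\end{theorem}

\begin{proof}
Labels only increase, and each iteration covers a new event. The number of iterations is therefore at most the size of the event tree.

\emph{The configuration.} A private site receives a parent at most once. By Lemma~\ref{lem:events}(iv), that parent is its location or another private site with the same location. So the private sites of $S$ located at $v$ form a connected subtree with $v$ at the top, and contracting them leaves a tree $T$. The parent of a bus $v\ne0$ is set by a move, whose arc corresponds to a line that may carry power into $v$. Hence $T$ is a configuration. Under the loads $y$, the line entering $v$ carries $\lambda(v)$. Also $y_i\le\lfloor p_i\rfloor$ and $\abs y=\lambda(0)$.

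\emph{The connected load.} A creation whose site is not in $S$ is not covered. The first uncovered event on the path from the root to it is pending. By Lemma~\ref{lem:events}(iii) and Lemma~\ref{lem:inv},
\[
N-\abs y\le\sum_{0\le k\le j\le h}\left(\tfrac23\right)^{j-k}\Phi_{(j,k)}(0)\le3(h+1)\abs y .
\]
Lemma~\ref{lem:relax} now gives $\abs y\ge W^*/(4(3h+4))$.

\emph{The ratings.} Let $j(v)$ be the first coordinate of the final label of bus $v$. The line $e$ of $T$ entering $v$ comes from an arc of $H^+$ with head $(v,j(v))$. By \eqref{eq:I1} and \eqref{eq:cap}, its flow under $y$ is at most $24\cdot2^{j(v)}\le48C_e$.

\emph{The drops.} Let $u\ne0$ be the parent of $v$ in $T$. The tail of the arc above is a node $(u,j')$ with $j'\ge j(v)$. A covered event occurs at this node, namely the parent of the move that attached $v$. Its site is $u$ or a private site below $u$, so $j'\le j(u)$. In particular, if $j(u)=j(v)$, then the tail is $(u,j(u))$.

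Along a path of $T$ from the substation, $j(\cdot)$ does not increase. The buses of the path thus split into at most $h+1$ runs on which it is constant. By the previous paragraph, the arcs entering the buses of one run form a directed path of $H^+$. By Lemma~\ref{lem:relax}, each run contributes at most $24\cdot4=96$ to the drop under $y$.

Under $x=y/(192(h+1))$, all ratings therefore hold and all drops are at most $1/2$. By \eqref{eq:drop}, the value of $(T,x)$ is at least $\abs x/2$, which gives the stated bound.
\end{proof}

Unequal values can be handled at an extra cost. If the values per unit lie in $[1,\xi]$, group the buses into $O(\log2\xi)$ classes within which they differ by a factor of at most $2$. The loss is superadditive, so the optimum is at most the sum of the optima of the classes. Halving $x$ shows that rounding the values of a class down to their minimum loses a factor of at most $4$. Solving each class and keeping the best solution gives the ratio $O(\log^2n\,\log2\xi)$.

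\section{Exact Power Flow}\label{sec:ac}
In \cite{source} the simplified model is checked numerically on a 33-bus network. For curtailable loads we can prove that it is accurate up to a constant factor.

Let line $e$ have impedance $Z_e=R_e+\mathbf iX_e$. When bus $i$ is served $x_i$, let it draw the complex power $s_i=x_i(1+\mathbf i\psi_i)$, where $\psi_i$ is given. The substation has voltage $V_0=1$. For a line $e$ of $T$ from $u$ to its child $v$, the power flow equations are
\begin{equation}\label{eq:ac}
V_u-V_v=Z_eI_e,\qquad I_e=\sum_{i\in c_e}\overline{s_i/V_i}.
\end{equation}
Given a loss price $\mu\ge0$ and a tolerance $0<\Delta\le1/2$, consider
\begin{equation}\tag{P2}\label{p2}
\begin{aligned}
\max_{T,\,x,\,V}\quad&\abs x-\mu\sum_{e\in T}R_e\abs{I_e}^2\\
\text{s.t.}\quad&\eqref{eq:ac},\quad0\le x_i\le p_i,\quad\abs{I_e}\le C_e,\\
&1-\Delta\le\abs{V_i}\le1+\Delta .
\end{aligned}
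\end{equation}
The case $\mu=0$ is maximum load restoration. An algorithm for \eqref{p2} must output a pair $(T,x)$ for which suitable voltages exist.

\begin{theorem}[{\bf AC model}]\label{thm:ac}
Suppose that $0\le\psi_i\le\kappa$ for all buses and $0\le X_e\le\kappa R_e$ for all lines. Then \eqref{p2} has a polynomial time $O((1+\kappa^2)\log^2n)$-approximation. For any fixed rational $\mu$ and $\Delta$, the lower bounds of Theorem~\ref{thm:hard} hold for \eqref{p2} with a smaller constant $c$, even when $\kappa=0$.
\end{theorem}

\begin{proof}
We compare \eqref{p2} with the instance of \eqref{p1} that has resistances $r_e=(\mu+1/\Delta)R_e$. It suffices to convert solutions from \eqref{p2} to \eqref{p1} with the loss of a factor $8$, and from \eqref{p1} to \eqref{p2} with the loss of a factor $64(1+\kappa^2)$.

Take a solution of \eqref{p2} with positive value. By \eqref{eq:ac}, the power $V_v\overline{I_e}$ received through $e$ is the sum of the loads $s_i$ and the terms $Z_{e'}\abs{I_{e'}}^2$ downstream of $e$. Its real part is at least $F_e$, and its imaginary part is nonnegative. Expanding $\abs{V_v+Z_eI_e}^2$ gives
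\[
\abs{V_u}^2-\abs{V_v}^2\ge2R_eF_e .
\]
So all voltage magnitudes are at most $1$, and $F_e\le\abs{I_e}\le C_e$. Summing the inequality along a path from the substation gives $\sum R_eF_e\le\Delta$. By \eqref{eq:drop}, $\sum_eR_eF_e^2\le\Delta\abs x$. Since the value is positive, also $\mu\sum_eR_eF_e^2\le\abs x$. Hence $\sum_er_eF_e^2\le2\abs x$, and $(T,x/4)$ has value at least $\abs x/8$ in \eqref{p1}.

Conversely, take a solution $(T,x)$ of \eqref{p1} with positive value, and measure drops with the resistances $r_e$. Discard the loads at buses whose drop exceeds $2$. By \eqref{eq:drop}, at least $\abs x/2$ remains. All drops are now at most $2$, because the largest drop is attained at a loaded bus. Multiply the remaining loads by $\eta=1/(16(1+\kappa^2))$, and call the resulting loads and flows $x'$ and $F'_e$. Every path from the substation satisfies $\sum R_eF'_e\le2\eta\Delta$.

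Given voltages with $\abs{V_i-1}\le\Delta$ for all $i$, compute currents from the second equation in \eqref{eq:ac} and then new voltages from the first. Since $\abs{V_i}\ge1/2$,
\[
\abs{I_e}\le2\sqrt{1+\kappa^2}\,F'_e\le C_e .
\]
The new voltages differ from $1$ by at most $2(1+\kappa^2)\cdot2\eta\Delta=\Delta/4$. In the maximum norm, this map has Lipschitz constant at most $4(1+\kappa^2)\cdot2\eta\Delta=\Delta/2$. It is thus a contraction, and its fixed point satisfies all constraints of \eqref{p2}. Finally, \eqref{eq:drop} gives
\[
\mu\sum_eR_e\abs{I_e}^2\le4(1+\kappa^2)\cdot2\eta\abs{x'}=\abs{x'}/2 .
\]
The value in \eqref{p2} is at least $\abs{x'}/2\ge\eta\abs x/4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With one substation and curtailable loads of equal value, reconfiguration can be approximated within $O(\log^2n)$ on every network. This is optimal up to a constant factor when lines may be one-way, and up to a factor $O((\log\log n)^2)$ when they are two-way, under the assumptions of Theorem~\ref{thm:hard}. These are worst-case statements. We have not optimized the constants or tested the algorithm on real feeders.

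Two questions remain. The first is the $(\log\log n)^2$ gap for two-way lines. It arises because our two-way gadgets need a large ratio between the currents that cross in them. The second concerns loss minimization with every demand served, including the curvature question of \cite{source}. Our algorithm relies on curtailment and gives no guarantee for that problem.

\end{document}
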